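# Hub-UCB: Reaching the Graves–Lai Bound in Finite Time for Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits whose means are Lipschitz in a known metric. This model contains clustered bandits with known widths. The asymptotic lower bound $C(\mu)\log T$ of Graves and Lai can be very small here, because one bad arm may prove that many promising arms are suboptimal. We ask whether this saving can be collected at finite horizons.

We propose Hub-UCB, whose regret is $O(H^3C(\mu)\log(KT))$ at every horizon and on every instance with a unique best arm, with no additive term. Here $H$ is the size of a hub labeling of the metric. It is polylogarithmic in $K$ for trees and for $\ell_1$ and $\ell_\infty$ grids of fixed dimension. On the cube $[0,1]^d$, Hub-UCB has regret $\tilde O(T^{2/3})$ on instances whose zooming rate is $T^{d/(d+1)}$. Some condition on the metric is necessary: on a flat cluster, every policy loses a factor nearly linear in $K$.

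We also determine the price of optimism in $\mathbb R^d$. The optimistic index policy is within a constant factor of the lower bound for $d\le2$, and its worst-case factor is $\Theta(K^{(d-2)/(d-1)})$ for $d\ge3$.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and tries to earn nearly as much as the best arm. When the arms are unrelated, each suboptimal arm has to be ruled out by its own samples. This costs order $\log T$ pulls per arm over a horizon $T$ (Lai and Robbins, 1985).

When nearby arms have nearby means, an arm can also be ruled out by the samples of another. Gore and Chaporkar (2025) showed how far this can go for clusters of known width. Their lower bound for a suboptimal cluster is the smaller of two terms. The first comes from sampling all of its arms, and the second from sampling only its *worst* arm. Their algorithm Clus-UCB matches the first term. They suggest that a better optimistic index might match both.

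The second term matters because it does not grow with the number of arms. However, the learner is not told which arm is the worst, and searching for it may cost more than it saves. We study this tension in general metric spaces. In many standard geometries the search turns out to be unnecessary: whatever any arm can prove about an arm $x$, one of a few fixed arms attached to $x$ can prove as well.

### 1.1 Related Work

Graves and Lai (1997) expressed the optimal asymptotic regret of a structured bandit as a linear program. Magureanu et al. (2014) derived it for Lipschitz bandits, introduced the index that Clus-UCB specializes, and approached the bound with their algorithm OSLB. The finite-time bound for OSLB has an additive term growing as $K^3$. Combes et al. (2017) and Degenne et al. (2020) gave asymptotically optimal algorithms for general structures.

Jun and Zhang (2020) and Wagenmaker and Foster (2023) studied the lower-order terms of such algorithms. The latter showed that a hidden informative arm can put the asymptotic constant out of reach, and Theorem 1 uses this idea. Lattimore and Szepesvári (2017) showed that optimism can be far from optimal in linear bandits.

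The finite-time theory of Lipschitz bandits is based on covering near-optimal sets (Kleinberg et al., 2008; Bubeck et al., 2011; Slivkins, 2014). Potfer and Perchet (2026) recently refined these bounds. For noiseless certified optimization, Bachoc et al. (2021) proved a covering lower bound when the Lipschitz constant has slack. They observed that it can fail without slack, using the function $\|x\|$. To our knowledge, no earlier bandit algorithm turns this effect into a finite-time guarantee on all instances.

Our algorithm borrows three tools:

- Hub labelings come from shortest-path data structures (Cohen et al., 2003; Gavoille et al., 2004).
- Paying equally for every set that covers an element is the set cover rule of Bar-Yehuda and Even (1981).
- Examining a leading arm together with its strongest challenger follows LUCB (Kalyanakrishnan et al., 2012).

### 1.2 Our Contributions

- We propose **Hub-UCB** and bound its regret at every horizon by $O(H^3\log(KT))$ times the Graves–Lai constant (Theorem 3).
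- We show that it improves polynomially on the zooming rate in every dimension $d\ge3$ (Theorem 5).
- We show that no such guarantee is possible for flat clusters, or for arbitrary subsets of $\ell_\infty^d$ with $d\ge3$ (Theorem 1).
- We find the regret of the optimistic index policy, up to constants, on every instance in a normed space. Its critical dimension is two (Theorem 2).

## 2 Model and Problem Formulation

### 2.1 Stochastic Bandit Framework

The arms form a set $X$ of size $K\ge2$, with a known metric $D$ of diameter at most 1. An instance is a vector $\mu$ with
$$|\mu_x-\mu_y|\le D(x,y)\quad\text{for all }x,y.$$
Clustered bandits are the case where distinct arms of cluster $c$ are at distance $\beta_c$ and different clusters are at distance 1. We call such clusters *flat*.

Arm $x$ has an independent stream of $\mathcal N(\mu_x,1)$ rewards, and $\hat\mu_{x,t}$ is the average of the first $t$ of them. Write $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$, and let $x^*$ be a best arm.

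**Regret:** If $t_x(T)$ is the number of pulls of $x$ in $T$ rounds, then
$$R_T(\mu)=\sum_x\Delta_x\,\mathbb E[t_x(T)].$$
A policy may know $T$. It is *uniformly good* if $R_T(\mu)=o(T^\alpha)$ for all instances and all $\alpha>0$.

**The index policy:** Fix $a\ge0$. This policy pulls each arm once. In each later round $n$ it pulls an arm maximizing
$$b_x(n)=\sup\Big\{q:\ \sum_y \frac{t_y}{2}\big(q-D(x,y)-\hat\mu_{y,t_y}\big)_+^2\le\log n+a\log\log n\Big\},$$
where $t_y$ is the current pull count. It is the one-sided Gaussian form of Clus-UCB for a general metric.

### 2.2 Witnesses and Hubs

For a level $q\ge\mu^*$, define
$$g_y=q-\mu_y,\qquad m_q(x,y)=\big(g_y-D(x,y)\big)_+.$$
If $m_q(x,y)>0$, then estimating $\mu_y$ to within this *margin* proves that $\mu_x<q$. We call $y$ a *witness* against $x$. The Lipschitz condition gives $m_q(x,y)\le\min(g_x,g_y)$.

A **hub labeling of size $H$** assigns to each arm $x$ a set $W(x)\subseteq X$ of at most $H$ arms, such that for all $x,y$ there is $z\in W(x)\cap W(y)$ with
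$$D(x,z)+D(z,y)=D(x,y).$$
Taking $y=x$ shows that $x\in W(x)$. The labeling depends only on the metric.

## 3 Lower Bounds for Regret

For a set $A$ of arms with means below $q$, define the cost of ruling out $A$ at level $q$:
$$C(A,q)=\min\Big\{\sum_y\eta_yg_y:\ \eta\ge0,\ \ \sum_y\eta_y\,m_q(x,y)^2\ge2\ \text{ for all }x\in A\Big\}.$$
The Graves–Lai constant is $C(\mu)=C(\{\Delta>0\},\mu^*)$.

We use the standard change-of-measure bound (Graves and Lai, 1997; Combes et al., 2017). Suppose $x^*$ is the unique best arm of $\mu$. Let $\lambda$ be an instance with $\lambda_{x^*}=\mu^*$ in which $x^*$ is not best. Then every uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_y\mathbb E_\mu[t_y(T)](\lambda_y-\mu_y)^2\ge2.\tag{1}$$
Taking $\lambda_y=\max(\mu_y,q-D(x,y))$ and letting $q\downarrow\mu^*$ gives
$$\liminf_{T\to\infty}R_T(\mu)/\log T\ge C(\mu).\tag{2}$$

For comparison, let $N_{A,q}(r)$ be the largest size of an $r/2$-separated subset of $\{x\in A:r<g_x\le2r\}$. Put
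$$Z(A,q)=\sum_{r\in2^{\mathbb Z}}N_{A,q}(r)/r,\qquad Z(\mu)=Z(\{\Delta>0\},\mu^*).$$
Up to constants in fixed dimension, $Z(\mu)$ is the coefficient of $\log T$ in zooming bounds. Placing weight $8/r^2$ on each point of these separated sets shows that
$$C(A,q)\le16\,Z(A,q).\tag{3}$$

Our first result shows that (2) can be misleading at finite horizons.

**Theorem 1:** *Let $0<\rho\le1/4$. Suppose $X$ consists of two sets $A,B$ of $k$ arms each and one further arm $o$, where:*

- *distances within $A$ and within $B$ lie in $[\rho,1/4]$;*
- *all distances between $A$ and $B$ equal $1/4$;*
- *$o$ is at distance at least $1/2$ from every other arm.*

*Then for every policy and every $T\ge k^2/\rho^2$, some instance with a unique best arm satisfies*
$$R_T(\mu)\ge\frac{k\rho}{512}\,C(\mu).$$

A flat cluster with one outside arm is the case $\rho=1/4$, and the factor is $\Omega(K)$. Grids on two opposite faces of a cube in $\ell_\infty^d$ give $\rho\asymp K^{-1/(d-1)}$, and the factor is $\Omega(K^{(d-2)/(d-1)})$. In both cases $\log T$ need only be of order $\log K$.

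The next result measures what optimism loses as $T\to\infty$.

**Theorem 2:** *Consider the index policy on instances with a unique best arm.*

*(a) For the flat cluster above, some instance has $\liminf R_T/\log T\ge\frac{K-2}{4}C(\mu)$.*

*(b) Let the arms lie in a fixed $d$-dimensional normed space. On every instance, all limit points of $R_T/\log T$ are within constant factors of $Z(\mu)$. Moreover, for $K\ge3$,*
$$\sup_{|X|=K,\ \mu}\ \limsup_{T\to\infty}\frac{R_T(\mu)}{C(\mu)\log T}=\begin{cases}\Theta(1),&d\le2,\\ \Theta\big(K^{(d-2)/(d-1)}\big),&d\ge3.\end{cases}$$
*The constants depend only on the normed space.*

*(c) On the full grid $\{0,1/n,\dots,1\}^d$ with the $\ell_\infty$ metric and $4\mid n$, some instance has $C(\mu)=O(n^2)$ and $\liminf R_T/\log T=\Omega(n^d)$.*

Both proofs are in the Appendix. We note two points.

- **Why dimension two is critical.** A witness with gap 1 rules out a shell of arms with gap $\rho$ at cost $\rho^{-2}$. Sampling the shell itself costs $\rho^{-(d-1)}\cdot\rho^{-1}=\rho^{-d}$.
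- **Refining the index does not help.** The proof of (a) applies to every uniformly good policy with $\limsup\mathbb E[t_y(T)]/\log T\le2/\Delta_y^2$ for all suboptimal $y$. An optimal policy must pull some arms *more* often than KL-UCB does.

## 4 Hub-UCB Algorithm

Hub-UCB uses optimism to choose which arms to examine. It then spends about one unit of regret on each of their hubs.

Let $\ell=2\log(2KT^2)$ and $w(t)=\sqrt{\ell/t}$, with $w(0)=\infty$. For each arm maintain
$$u_z=\min_{1\le t\le t_z}\big(\hat\mu_{z,t}+w(t)\big),\qquad l_z=\max_{1\le t\le t_z}\big(\hat\mu_{z,t}-w(t)\big).$$
These equal $+\infty$ and $-\infty$ before the first pull.

> **Algorithm 1: Hub-UCB**
>
> **Input:** horizon $T$, metric $D$, hub labeling $W$.
>
> For steps $s=1,2,\dots$, stopping as soon as $T$ pulls have been made:
>
> 1. Compute $v(x)=\min_{z\in W(x)}(u_z+D(x,z))$, $V=\max_xv(x)$ and $L=\max_zl_z$. Let $e_s$ attain $L$.
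> 2. Let $x_s,x_s'$ be distinct arms with the largest and second largest $v$. If $v(x_s')<L$, *commit*: pull $x_s$ until the end.
> 3. If $s$ is a power of two (including $s=1$), redraw $f$ uniformly from the list $x_1,\dots,x_s$.
> 4. Set the prices $p_z=\min(1,V-l_z)$.
> 5. Pull each $z\in W(x_s)\cup W(x_s')\cup\{e_s,f\}$ exactly $\lceil1/p_z\rceil$ times. If $p_z\le0$, pull $z$ until the end.

**Theorem 3:** *Let $W$ be a hub labeling of size $H$, and let $T\ge1$.*

*(a) On every instance with a unique best arm,*
$$R_T(\mu)\le2200\,H^3\,C(\mu)\log(KT).$$

*(b) There is a universal constant $c$ such that, on every instance and for every $\epsilon\in(0,1]$,*
$$R_T(\mu)\le24H\epsilon T+cH^3\Big[C(\{\Delta>\epsilon\},\mu^*)+C(X,\mu^*+\epsilon)\Big]\log(KT).$$

The proof is in the Appendix. The main features are as follows.

- **No initial sweep.** The algorithm need not pull every arm and solves no linear program. Its regret can be far below $K$.
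- **Hubs inherit margins.** If $z$ lies on a shortest path from $x$ to a witness $y$, then $z$ is a witness against $x$ with at least the same margin. So $y$ never has to be found.
- **Hubs are shared.** All arms ruled out by $y$ are ruled out by members of $W(y)$. Effort spent on many different arms therefore accumulates on a few hubs.
- **Other rewards.** Only sub-Gaussian tails are used, so the bounds hold for Bernoulli rewards. When the means stay away from 0 and 1, $C(\mu)$ is within a constant factor of the Bernoulli Graves–Lai constant.

## 5 Examples and Discussion

**Proposition 4:** *A weighted tree whose vertices are the arms has a hub labeling with $H\le1+\log_2K$. The grid $\{0,1/n,\dots,1\}^d$, with the $\ell_\infty$ metric or the rescaled $\ell_1$ metric, has one with*
$$H\le2^d\,d!\,\big(1+\log_2(4n+1)\big)^d.$$

Graphs of bounded treewidth also have $H=O(\log K)$, by the separator construction of Gavoille et al. (2004).

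**A cluster with a center.** Take a star with $K-2$ leaves at distance $1/4$ from the center, and attach the best arm to the center at distance $3/4$. Give those leaves gap $1/4$ and the center gap $3/8$. Here $H=2$, and weight 128 on the center gives $C(\mu)\le48$. So Hub-UCB has regret $O(\log(KT))$. By inequalities (4) and (5) of the Appendix, the index policy has $\liminf R_T/\log T\ge7(K-2)$.

**A grid.** On the instance of Theorem 2(c), Hub-UCB has regret $O(n^2\log^{3d}(n)\log(nT))$ at every horizon. The index policy has asymptotic regret $\Omega(n^d\log T)$.

**A continuum of arms.** Let $\mu$ be 1-Lipschitz on $[0,1]^d$ in the $\ell_\infty$ norm. Run Hub-UCB on the grid with $n=T$, and measure regret against the best point of the cube.

**Theorem 5:** *This one algorithm has both of the following guarantees. The notation $\tilde O$ hides powers of $\log T$ and constants depending on $d$, $h$ and the covering bound.*

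*(a) If $\{\Delta\le r\}$ can be covered by $O(r^{-k})$ balls of radius $r$ for all $r\le1$, then $R_T=\tilde O(T^{(k+1)/(k+2)})$.*

*(b) Divide the cube into $h^d$ equal cubes. Let $S$ be any nonempty union of their closed faces of dimension less than $d$. If $|\Delta(x)-\operatorname{dist}(x,S)|\le\delta$ for all $x$, then*
$$R_T=\tilde O\big(T^{2/3}+\delta T\big).$$

Part (a) is the usual rate for near-optimality dimension $k$. Part (b) concerns rewards that decrease with the distance to a target set, a motivating example of Kleinberg et al. (2008). When $\delta=0$, the zooming dimension is $\dim S$, and (b) improves the zooming exponent whenever $\dim S\ge2$.

For example, $\mu(x)=x_1$ has zooming rate $T^{d/(d+1)}$. Hub-UCB achieves $\tilde O(T^{2/3})$ there in every fixed dimension, without being told the form of $\mu$.

## 6 Misspecification of Distances

Gore and Chaporkar (2025) observed that Clus-UCB needs a correct width only for the optimal cluster. Similarly, Hub-UCB keeps logarithmic regret as long as at most $H$ particular inequalities hold.

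**Proposition 6:** *Let $\mu$ be any mean vector, not necessarily Lipschitz, with a unique best arm and gaps at most 1. If $\Delta_z\le D(x^*,z)$ for all $z\in W(x^*)$, then Hub-UCB satisfies*
$$R_T\le2200\,H\log(KT)\sum_{x\ne x^*}1/\Delta_x.$$

Overestimating distances is safe, but it limits the available saving. If $\mu$ is $(1-\gamma)$-Lipschitz, a witness $y$ against $x$ at level $\mu^*$ must satisfy $\Delta_y<\Delta_x/\gamma$. The polynomial gains on grids come from distant witnesses, so they need a nearly tight Lipschitz constant. The gains on trees do not: the star instance above is $1/2$-Lipschitz.

## 7 Limitations and Future Work

Hub-UCB does not attain the exact constant $C(\mu)$. Since $H\le K$ is always possible, Theorem 1 shows that $H^3$ cannot be replaced by $o(H/\log H)$ in general. The right power is open.

Small hub labelings are sufficient, but we do not characterize the metrics on which the Graves–Lai bound is attainable in finite time. Full Euclidean grids in dimension at least three remain open. We also do not claim that Theorem 3(b) is optimal on every instance with many near-optimal arms.

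## 8 Conclusion

The worst-arm term in the lower bound for clustered bandits is one case of a general effect: bad arms can be cheap witnesses against good ones. Ignoring this costs a constant factor in the plane and a polynomial factor from dimension three onward. Flat clusters can hide their witnesses from every policy. Metrics with small hub labelings cannot, and on them the Graves–Lai bound is achieved at every horizon up to polylogarithmic factors.

## A Appendix

### A.1 Proof of Theorem 1

Let $\mu^0$ have mean $0$ at $o$, mean $-\rho/2$ on $A$, and mean $-1/4+\rho/2$ on $B$. Obtain $\mu^{+i}$ by raising arm $i\in A$ by $\rho$. Obtain $\mu^{-j}$ by lowering arm $j\in B$ by $\rho$. All of these are Lipschitz.

In $\mu^{-j}$ the best arm is $o$. Arm $j$ has gap $1/4+\rho/2\le3/8$ and margin at least $\rho/2$ against every arm of $A\cup B$. Hence $C(\mu^{-j})\le3/\rho^2$.

In $\mu^{+i}$ the best arm is $i$. Taking $\eta_x=2/\Delta_x^2$ gives $C(\mu^{+i})\le8k/\rho$. In both families, every suboptimal arm has gap at least $\rho/2$.

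Let $N=\lfloor k/(16\rho^2)\rfloor\ge k/(32\rho^2)$. Let $E$ be the event that $A\cup B$ receives at least $N$ pulls. Stop the experiment at the $N$-th such pull or at time $T$, whichever comes first.

Under $\mu^0$, there are $i\in A$ and $j\in B$ that each receive at most $N/k$ expected pulls in the stopped experiment. The KL divergence from the stopped law under $\mu^0$ to that under $\mu^{+i}$ or $\mu^{-j}$ is thus at most $N\rho^2/(2k)\le1/32$. By Pinsker's inequality, each total variation distance is at most $1/8$. Therefore
$$\mathbb P_{-j}(E)+\mathbb P_{+i}(E^c)\ge3/4.$$

If $\mathbb P_{-j}(E)\ge3/8$, then
$$R_T(\mu^{-j})\ge\frac38\cdot\frac{N\rho}2\ge\frac{3k}{512\rho}\ge\frac{k\rho}{512}C(\mu^{-j}).$$
Otherwise $\mathbb P_{+i}(E^c)\ge3/8$. On $E^c$, arm $o$ is pulled at least $T-N\ge T/2$ times. So
$$R_T(\mu^{+i})\ge\frac{3T\rho}{32}\ge\frac{3k^2}{32\rho}\ge\frac{k\rho}{512}C(\mu^{+i}).\qquad\blacksquare$$

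### A.2 Proof of Theorem 2

Write $m=m_{\mu^*}$.

**Step 1: two inequalities for the pull counts.** Fix $\delta>0$ and put
$$Y_y=\sup_{t\ge1}\frac t2(\mu_y-\delta-\hat\mu_{y,t})_+^2.$$
For $u>0$,
$$\mathbb P(Y_y>u)\le\sum_{t\ge1}e^{-t(\delta+\sqrt{2u/t})^2/2}\le c_\delta\,e^{-u-\delta\sqrt{2u}}.$$
Thus $\mathbb Ee^{Y_y}<\infty$. By independence, $n_0=\exp(\sum_yY_y)$ has finite mean. Since $\mu^*-D(x^*,y)\le\mu_y$, we have $b_{x^*}(n)\ge\mu^*-\delta$ for all $n\ge\max(n_0,K+1)$.

Let $\tau_y$ be the last $t$ with $\hat\mu_{y,t}>\mu_y+\delta$, or zero if there is none. It also has finite mean.

Take a set $B$ of suboptimal arms, and consider the last round $n\le T$ in which an arm of $B$ is pulled. If $n\ge\max(n_0,K+1)$, that arm has index at least $\mu^*-\delta$, and we apply the definition of the index at this level. Otherwise $B$ has at most $n_0+K+1$ pulls. In either case,
$$\sum_{y\in B}t_y(T)(\Delta_y-\operatorname{diam}B-2\delta)_+^2\le2(\log T+a\log\log T)+\sum_y\tau_y+n_0+K+1.$$

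Taking singletons shows that the policy is uniformly good; uniqueness of $x^*$ has not been used so far. Let $(\xi_y)_{y\ne x^*}$ be any limit point of $(\mathbb Et_y(T)/\log T)_{y\ne x^*}$. Letting $\delta\downarrow0$ gives
$$\sum_{y\in B}\xi_y(\Delta_y-\operatorname{diam}B)_+^2\le2.\tag{4}$$
By (1),
$$\sum_{y\ne x^*}\xi_y\,m(x,y)^2\ge2\quad\text{for every }x\ne x^*.\tag{5}$$
It remains to estimate $\mathcal R=\sum_y\xi_y\Delta_y$.

**Step 2: part (a).** Use $\mu^{-j}$ from A.1 with $\rho=1/4$, so that $C\le48$. Arm $j$ has gap $3/8$, and (4) gives $\xi_j\le128/9$. Each of the other $K-2$ suboptimal arms $x$ has gap $1/8$, and (5) reads $\xi_x+\xi_j\ge128$. Hence $\mathcal R\ge14(K-2)\ge(K-2)C/4$.

**Step 3: disjoint balls.** From now on, $c$ denotes positive constants depending only on the normed space. Let $X_r=\{r<\Delta\le2r\}$ for $r\in2^{\mathbb Z}$.

Fix $\kappa\ge2$. Repeatedly select a remaining suboptimal arm $x$ of smallest gap, and remove all remaining $y$ with $\|x-y\|\le2\kappa\Delta_y$. Call the selected set $P_\kappa$. The balls $B(x,\kappa\Delta_x)$ for $x\in P_\kappa$ are disjoint.

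The arms of $X_r$ removed with $x$ lie within $4\kappa r$ of $x$, and they exist only if $2r\ge\Delta_x$. An $r/2$-separated set contains at most $c_\kappa$ of them. Summing over $r$ gives
$$Z(\mu)\le4c_\kappa\sum_{x\in P_\kappa}1/\Delta_x.\tag{6}$$

**Step 4: $\mathcal R\asymp Z(\mu)$.** By (4), a subset of $X_r$ of diameter at most $r/2$ has total $\xi$-weight at most $8/r^2$. The set $X_r$ is covered by $c$ such subsets for each point of a maximal $r/2$-separated subset. Hence $\mathcal R\le cZ(\mu)$.

For the reverse bound, fix a suboptimal arm $x$. Witnesses against $x$ in $X_r$ lie within $2r$ of $x$, so their total weight is at most $c/r^2$. Since $m(x,y)\le\Delta_x$, the arms with $\Delta_y>\kappa\Delta_x$ contribute at most $c/\kappa^2$ to (5). Choose $\kappa$ so that this is at most 1.

The other witnesses lie in $B(x,\kappa\Delta_x)$ and satisfy $m(x,y)^2\le\Delta_x\Delta_y$. Therefore
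$$\sum_{y\in B(x,\kappa\Delta_x)}\xi_y\Delta_y\ge1/\Delta_x.$$
Summing over $P_\kappa$ and using (6) gives $\mathcal R\ge Z(\mu)/c$.

**Step 5: comparison with $C(\mu)$.** Assume $d\ge2$; for $d=1$, embed the line in the plane. For a suboptimal arm $y$, let
$$P(y)=\{x\in P_2:\|x-y\|<\Delta_y\},$$
and let $\Sigma$ be the sphere of radius $\Delta_y$ about $y$.

Each $x\in P(y)$ has $\Delta_x\le2\Delta_y$. It lies within $\Delta_y-\|x-y\|\le\Delta_x$ of some $u\in\Sigma$, so $B(x,2\Delta_x)$ contains the cap $\Sigma\cap B(u,\Delta_x)$. The unit sphere of the norm is bi-Lipschitz to a round sphere, so this cap has area at least $\Delta_x^{d-1}/c$.

These caps are disjoint, which gives $\sum_{x\in P(y)}\Delta_x^{d-1}\le c\Delta_y^{d-1}$. By Hölder's inequality,
$$\sum_{x\in P(y)}\Delta_x\le cK^{(d-2)/(d-1)}\Delta_y.$$
If $\eta$ attains $C(\mu)$, then
$$\sum_{x\in P_2}\frac2{\Delta_x}\le\sum_y\eta_y\sum_{x\in P_2}\frac{m(x,y)^2}{\Delta_x}\le\sum_{y\ne x^*}\eta_y\sum_{x\in P(y)}\Delta_x\le cK^{(d-2)/(d-1)}C(\mu).$$
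With (6) and Step 4, this proves the upper bounds in (b).

**Step 6: the lower bounds in (b).** The ratio is always at least 1, by (2). For $d\ge3$, place $K-2$ arms on the sphere of radius $1/4$ about the origin, pairwise at least $\rho$ apart, where $\rho\asymp K^{-1/(d-1)}$ and $\rho\le1/4$. Give them gap $\rho$.

Add the origin with gap $1/4+\rho$, and a best arm at distance $1/2$ from the origin. This instance is Lipschitz. Weight $2/\rho^2$ at the origin gives $C\le\rho^{-2}$, while $Z\ge(K-2)/\rho$. So $Z/C\ge(K-2)\rho$, as required.

**Step 7: part (c).** Let $x^*=(1,\dots,1)$ and
$$\Delta_x=\min\big(x_1+1/n,\ \|x-x^*\|_\infty\big).$$
The face $x_1=0$ gives $Z\ge n^d$.

Consider the $2^{d-1}$ arms $y$ with $y_1=1/4$ and all other coordinates in $\{1/4,3/4\}$. They have gap $1/4+1/n$, and together they rule out $\{x_1\le1/2\}$ with margin at least $1/n$. This costs $O(n^2)$.

On $\{x_1>1/2\}$ we have $\Delta_x\ge\|x-x^*\|_\infty/2$. There each scale $r\ge1/(2n)$ contains $O(1)$ separated points, and (3) bounds the cost by $O(n)$. Hence $C=O(n^2)$. $\blacksquare$

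### A.3 Proofs of Theorem 3 and Proposition 6

Let $\mathcal G$ be the event that $|\hat\mu_{z,t}-\mu_z|\le w(t)$ for all $z$ and all $t\le T$. Then $\mathbb P(\mathcal G^c)\le2KTe^{-\ell/2}=1/T$, so $\mathcal G^c$ contributes at most 1 to the regret. Note that $1\le\ell\le4\log(KT)$.

On $\mathcal G$ we have
$$l_z\le\mu_z\le u_z,\qquad u_z-l_z\le2w(t_z),\qquad L\le\mu^*\le v(x^*)\le V.\tag{7}$$
So the algorithm can commit only to a best arm. Also $p_z\ge\Delta_z$, so the pulls of one arm in line 5 cost at most $\Delta_z\lceil1/p_z\rceil\le2$. They cost nothing if $p_z=0$.

From now on, a *step* means a step that does not commit, and all quantities are evaluated at its start. Each step involves at most $2H+2\le4H$ arms, so **each step costs at most $8H$** on $\mathcal G$. We count the steps.

Fix $q\in[\mu^*,\mu^*+1]$ and a set $A$ of arms with means below $q$. A *plan* for $(A,q)$ consists of a hub $z(x)\in W(x)$ for each $x\in A$, and numbers $m_z>0$, such that $m_{z(x)}\le m_q(x,z(x))$. Its cost is
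$$\Gamma=\sum_{z\in z(A)}g_z/m_z^2.$$

**Lemma 1:** *If $\mu$ is Lipschitz, there is a plan with $\Gamma\le H^2C(A,q)$.*

*Proof.* Let $\eta$ attain $C(A,q)$ and define
$$\zeta_z=H\sum_{y:\ z\in W(y),\ D(y,z)<g_y}\eta_y.$$
Each pair in this sum has $g_z\le g_y+D(y,z)\le2g_y$. Each $y$ occurs for at most $H$ arms $z$. Hence $\sum_z\zeta_zg_z\le2H^2C(A,q)$.

Let $x\in A$ and $m_q(x,y)>0$. Choose $z\in W(x)\cap W(y)$ with $D(x,z)+D(z,y)=D(x,y)$. Then $D(y,z)<g_y$, and
$$g_z-D(x,z)\ge g_y-D(y,z)-D(x,z)=m_q(x,y).$$
Consequently
$$\sum_{z\in W(x)}\zeta_z\,m_q(x,z)^2\ge H\sum_y\eta_y\,m_q(x,y)^2\ge2H.$$
Choose $z(x)$ to be a hub whose term is at least 2, and put $m_z=\sqrt{2/\zeta_z}$. This is a plan, and $\Gamma\le\frac12\sum_z\zeta_zg_z$. $\square$

**Lemma 2:** *Fix an arm $z$ and $\alpha,n\ge0$. There are at most $1+\alpha n+6\sqrt{\ell n}$ steps in which $z$ is listed in line 5, $t_z\le n$, and $p_z\le\alpha+2w(t_z)$.*

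*Proof.* Let $\Phi(t)=\alpha t+6\sqrt{\ell t}$. Every such step except possibly the last is completed. It raises $t=t_z$ by at least $k=1/p_z\ge1$.

If $k\le t$, then $\sqrt{t+k}-\sqrt t\ge k/(3\sqrt t)$. So $\Phi$ increases by at least $k(\alpha+2w(t))\ge1$.

If $k>t$, then $\sqrt{t+k}-\sqrt t\ge\sqrt k/3\ge1/3$. So $\Phi$ again increases by at least 1.

At the start of the last such step, $\Phi(t_z)\le\Phi(n)$. $\square$

Given a plan, call a step *active* if some $x\in\{x_s,x_s'\}\cap A$ satisfies
$$v(x)\ge\max(q,V)-m_{z(x)}/2.$$

**Lemma 3:** *On $\mathcal G$, at most $42\ell\Gamma$ steps are active.*

*Proof.* Charge an active step to $z=z(x)$, which is listed in line 5. We have $u_z+D(x,z)\ge v(x)\ge q-m_z/2$. Hence
$$2w(t_z)\ge u_z-\mu_z\ge m_q(x,z)-m_z/2\ge m_z/2,$$
so $t_z\le16\ell/m_z^2$. Moreover,
$$p_z\le v(x)+m_z/2-l_z\le D(x,z)+m_z/2+2w(t_z)\le g_z+2w(t_z).$$
Both conclusions are trivial when $t_z=0$.

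By Lemma 2, arm $z$ is charged at most $1+16\ell g_z/m_z^2+24\ell/m_z$ times. Since $m_z\le g_z\le2$, this is at most $42\ell g_z/m_z^2$. $\square$

**Proof of Theorem 3(a).** Take any plan for $(\{\Delta>0\},\mu^*)$. Let $m=\min_zm_z$, so that $1\le1/m\le\Gamma$. On $\mathcal G$, every step is of one of three kinds.

1. If $x_s\ne x^*$, then $v(x_s)=V\ge\mu^*$, and the step is active.
2. Suppose $x_s=x^*$ and $2w(t_{x^*})\le m/2$. Since the step does not commit,
$$v(x_s')\ge L\ge l_{x^*}\ge u_{x^*}-m/2\ge V-m/2.$$
So this step is also active.
3. Otherwise $x_s=x^*$, $t_{x^*}\le16\ell/m^2$, and $p_{x^*}\le u_{x^*}-l_{x^*}\le2w(t_{x^*})$. By Lemma 2 there are at most $1+24\ell/m\le25\ell\Gamma$ such steps.

There are thus at most $67\ell\Gamma$ steps, and
$$R_T\le536H\ell\Gamma+1\le2200H\Gamma\log(KT).\tag{8}$$
Lemma 1 completes the proof. $\blacksquare$

**Proof of Proposition 6.** The derivation of (8) used the Lipschitz condition only to bound the gaps by 1 and to obtain $v(x^*)\ge\mu^*$ in (7). Both follow from the hypotheses. Apply (8) to the plan $z(x)=x$, $m_x=\Delta_x$. $\blacksquare$

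**Proof of Theorem 3(b).** Let $C_1=C(\{\Delta>\epsilon\},\mu^*)$ and $C_2=C(X,\mu^*+\epsilon)$. Put $M=42H^2\ell(C_1+C_2)$.

At level $q=\mu^*+\epsilon$ we have $m_q(x^*,y)^2\le\epsilon g_y$. So $C_2\ge2/\epsilon$, and $M\ge84\ell/\epsilon$.

By Lemmas 1 and 3, on $\mathcal G$ at most $M$ steps have $\Delta_{x_s}>\epsilon$, and at most $M$ steps have $V\ge\mu^*+\epsilon$. Since $V$ never increases, $V<\mu^*+\epsilon$ at every step $s>M$.

Let $s_0$ be the power of two in $[4M,8M)$. Call a draw in line 3 *successful* if $\Delta_f\le\epsilon$. Suppose that $\mathcal G$ holds and that a draw at a step $s\ge s_0$ is successful.

During steps $s,\dots,2s-1$ we have $p_f\le2\epsilon+2w(t_f)$. By Lemma 2, at most $1+20\ell/\epsilon<s$ of these steps have $t_f\le4\ell/\epsilon^2$. So if step $2s$ is reached, then $2w(t_f)\le\epsilon$ for this arm, and $L\ge\mu^*-2\epsilon$.

From then on $p_{e_s}\le V-L\le3\epsilon$, so each completed step uses at least $1/(3\epsilon)$ pulls. The total number of steps is therefore at most $2s+3\epsilon T+1$.

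Let $J$ be the number of initial consecutive draws at steps $s_0,2s_0,\dots$ that take place and fail. The event that at most $M$ of $x_1,\dots,x_s$ have gap above $\epsilon$ is determined before the draw at step $s$. It holds on $\mathcal G$, and given this event and the past, the draw fails with probability at most $M/s\le1/4$. Hence $\mathbb P(\mathcal G,J\ge j)\le4^{-j}$, and $\mathbb E[2^J\mathbf 1_{\mathcal G}]\le2$.

On $\mathcal G$ there are at most $2^{J+1}s_0+3\epsilon T+1$ steps. Therefore
$$R_T\le8H(32M+3\epsilon T+1)+1,$$
which proves the claim. $\blacksquare$

### A.4 Proof of Proposition 4

For a tree, we recall the standard construction. Remove a vertex that leaves components of at most half the size, and recurse on each component. Let $W(x)$ consist of the vertices removed from the successive components containing $x$, starting with the whole tree. There are at most $1+\log_2K$ of them. The first vertex removed from the path between $x$ and $y$ belongs to both labels.

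For the grid, use integer coordinates $\{0,\dots,n\}^d$. For each of the $2^dd!$ signed permutations $\sigma$, write $x'=\sigma x$ and
$$\psi_\sigma(x)=(x_1'-x_2',\dots,x_{d-1}'-x_d',\ x_d').$$
This is a linear bijection of $\mathbb Z^d$, and it maps the grid into $[-2n,2n]^d$.

Let $W_0$ be the tree labeling of the path $\{-2n,\dots,2n\}$. Let $W(x)$ consist of the grid points $z$ such that, for some $\sigma$,
$$\psi_\sigma(z)_i\in W_0\big(\psi_\sigma(x)_i\big)\quad\text{for all }i.$$
These labels have the stated size.

Given $x,y$, choose $\sigma$ with $\psi_\sigma(y-x)\ge0$. Choose $z\in\mathbb Z^d$ so that each $\psi_\sigma(z)_i$ is a common hub lying between $\psi_\sigma(x)_i$ and $\psi_\sigma(y)_i$. Then $z-x$ and $y-z$ both lie in the cone $\{u:u_1'\ge\dots\ge u_d'\ge0\}$.

This cone is contained in an orthant. So $z$ lies coordinatewise between $x$ and $y$, and is a grid point. Both norms are linear on the cone, so $\|z-x\|+\|y-z\|=\|y-x\|$. $\blacksquare$

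### A.5 Proof of Theorem 5

The best grid point has gap at most $1/T$, so discretization adds at most 1 to the regret. We have $H=O(\log^dT)$ and $\log(KT)=O(\log T)$. By Theorem 3(b), it suffices to bound $\epsilon T+C_1+C_2$ for the grid instance.

**Part (a).** Take $\epsilon=T^{-1/(k+2)}$. When (3) is applied to either program, only scales $\epsilon/2\le r\le1$ occur. The arms at scale $r$ have gap at most $2r+1/T\le4r$ in the cube. Hence $N_{A,q}(r)=O(r^{-k})$, and $C_1+C_2=O(\epsilon^{-k-1})$. This gives the stated rate.

**Part (b).** Take $\epsilon=T^{-1/3}+8\delta$. We may assume $\epsilon\le1/(2h)$ and $3/T\le\epsilon/8$, since otherwise the claim follows from $R_T\le T$.

Let $Y$ be the set of $(2h+1)^d$ points of the cube whose coordinates are multiples of $1/(2h)$. For $y\in Y$, the distance $\operatorname{dist}(y,S)$ is a multiple of $1/(2h)$. It is therefore at least $1/(2h)$ whenever $y\notin S$.

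For any $x$, let $y\in Y$ be the center of a small cube containing $x$. Then $y\notin S$, so
$$\Delta(y)+\epsilon-\|x-y\|_\infty\ge\epsilon-\delta.\tag{9}$$

Now suppose $\Delta(x)>\epsilon$, so that $\operatorname{dist}(x,S)>\epsilon/2$. Round every coordinate of $x$ that is within $\epsilon/2$ of a multiple of $1/h$ to that multiple. The resulting point $\tilde x$ is not in $S$.

Move each remaining coordinate to the midpoint of its interval, obtaining $y\in Y$. The points $\tilde x$ and $y$ lie in the same relatively open face of the subdivision, so $y\notin S$. Also $\|x-y\|_\infty\le1/(2h)-\epsilon/2$. Hence
$$\Delta(y)-\|x-y\|_\infty\ge\epsilon/2-\delta.\tag{10}$$

Round the points of $Y$ to the grid, and replace $\mu^*$ by the grid maximum. This lowers the margins in (9) and (10) by at most $3/T$, so both remain at least $\epsilon/4$. A grid point with grid gap above $\epsilon$ also has $\Delta>\epsilon$.

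Weight $32/\epsilon^2$ on each rounded point of $Y$ is therefore feasible for both programs. Thus $C_1+C_2=O(\epsilon^{-2})=O(T^{2/3})$, and $R_T=\tilde O(T^{2/3}+\delta T)$. $\blacksquare$
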